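# Deciding whether a Polynomial has a Minimum is Complete for Exact Real Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The complexity of deciding whether a polynomial with integer coefficients attains its infimum over $\mathbf R^n$ is determined. The problem is shown to be complete, under polynomial-time many-one reductions in the bit model, for a class $\mathrm{Min}\mathbf R$ introduced here. This class consists of the languages decided in polynomial time by a machine that has exact real arithmetic and can call for exact infima, using earlier answers as coefficients of later problems. Completeness holds already for sums of squares of quadratics with coefficients of absolute value at most 4. Comparing two infima, and deciding whether there is exactly one minimizer or finitely many, are complete as well. We show that $\mathrm P^{\exists\mathbf R}\subseteq \mathrm{Min}\mathbf R\subseteq\exists\forall\mathbf R\cap\forall\exists\mathbf R$. Whether these inclusions are strict is left open.

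*2020 Mathematics Subject Classification:* 90C23, 90C60, 68Q15, 14P10.

*Keywords and Phrases:* Polynomial optimization, attainment of the infimum, unique minimizer, completeness, theory of the reals, perturbation.

## 1 Introduction

Let $p$ be a polynomial in $n$ real variables. Even when $p$ is bounded below it may have no minimum, as $a^2+(ay-1)^2$ shows. How hard is it to tell whether a minimum exists?

The question arises in the work of Hanzon and Jibetean [9], who obtain $\inf p$ as the limit, for $\lambda\downarrow0$, of the minima of $p+\lambda\sum_i x_i^{2m}$. They ask for a direct way to decide whether the infimum is finite and whether it is attained ([9], Section 4.2). Their own test is indirect. It computes a candidate value exactly and then minimizes a second polynomial that has this value among its coefficients.

We show that the attainment problem captures the full power of such indirect procedures. Let $\mathrm{Min}\mathbf R$ be the class of decision problems that can be solved by polynomially many exact minimizations, with exact real arithmetic in between. Every computation of this kind can be compressed, in ordinary polynomial time, into one coercive quartic with small integer coefficients. The quartic has a unique minimizer, and the sign of its first coordinate is the outcome of the computation (Theorem 3.1).

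It follows that attainment is $\mathrm{Min}\mathbf R$-complete. So are the comparison of two infima, the uniqueness of the minimizer and the finiteness of the set of minimizers (Theorem 4.1). Degree four is the first case of interest, since a cubic is unbounded below and a quadratic is handled by linear algebra.

The two parts of the question of Hanzon and Jibetean therefore have different answers. Finiteness of the infimum is equivalent to the unsolvability of one system of real equations. Attainment cannot be reduced in polynomial time to the solvability or the unsolvability of one such system, unless $\exists\mathbf R=\forall\mathbf R$. It can, however, be read off from the minimizers of their perturbed polynomial at one explicit value of $\lambda$ (Proposition 4.3).

The closest earlier result is that of Ahmadi and Zhang [1], who proved that attainment is strongly NP-hard for quartics. The definition places the problem in $\exists\forall\mathbf R$, and we know of no earlier completeness result for it. An algorithm devoted to the problem is given in [7]. Recent preprints place $\exists\mathbf R$ [11] and $\exists\forall\mathbf R$ [12] in the counting hierarchy. For convex polynomials, where minimization is tractable, see [15].

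Our results are real counterparts of those of Papadimitriou [13] and Krentel [10], who showed that questions about discrete optima are complete for $\mathrm P^{\mathrm{NP}}$. The idea of encoding adaptive queries by weights of different sizes comes from that work. Over the reals there are new difficulties:

- An optimal value cannot be found by binary search, and two different minima may agree to exponentially many digits.
- A later query may depend discontinuously on an infimum that no feasible point attains.
- The weights are too large to be written down, so an unconstrained quartic has to generate them itself.

We deal with the first two by nesting the perturbation of [9]. For the third we use repeated squaring, a standard substitute for infinitesimals in the bit model (see [4], [14]).

Section 2 defines the class and collects the tools. The quartic is constructed in Section 3, and the completeness results are derived in Section 4. Section 5 illustrates the construction and Section 6 states what remains open.

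## 2 Computing with exact infima

### 2.1 Preliminary notions

Input polynomials have integer coefficients in binary and exponents in unary. Formulas are first-order formulas over $\mathbf R$ in the symbols $0,1,+,-,\times,=,<$. All reductions are many-one and run in polynomial time on a Turing machine. The classes $\exists\mathbf R$, $\forall\mathbf R$, $\exists\forall\mathbf R$ and $\forall\exists\mathbf R$ consist of the languages that reduce to the truth of sentences with the indicated blocks of quantifiers.

We write $|\cdot|$ for the Euclidean norm. A *minimizer* is always a global one. A function is *coercive* if it tends to $+\infty$ with the norm of its argument. A *quadratic system* is a finite vector $G$ of integer polynomials of degree at most 2. If its coefficients have absolute value at most 4, we call $|G|^2$ a *least squares quartic*.

A *real machine* is a machine over $\mathbf R$ in the sense of [3] whose only constants are 0 and 1. It performs field operations and comparisons exactly, at unit cost.

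We use two known theorems. The first is the real form of the Cook–Levin theorem ([3], see also [5]). The second is a consequence of effective quantifier elimination ([2], Theorem 14.16).

**Theorem 2.1** *Fix a real machine. Given a bit string $\omega$ and integers $k,k',T$ in unary, one can construct in polynomial time a quadratic system $Q(u,y)$ with the following property. For every $u\in\mathbf R^k$, the system $Q(u,\cdot)$ has a real zero if and only if the machine accepts $(\omega,u,x)$ within $T$ steps for some $x\in\mathbf R^{k'}$.*

**Theorem 2.2** *There is a polynomial $\pi$ such that every prenex formula of length at most $\ell$, with at most two blocks of quantifiers, is equivalent to a Boolean combination of sign conditions on integer polynomials of degree at most $D$ and with coefficients of absolute value at most $2^D$, where $D=2^{\pi(\ell)}$.*

### 2.2 Machines with a minimization instruction

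**Definition 2.3** A *minimization machine* is a real machine with one more instruction, called a query. The query takes from the registers the real coefficients of polynomials $f,g_1,\dots,g_k$ of degree at most 2, and returns
$$\inf\{f(x)\mid g_1(x)=\dots=g_k(x)=0\}\in[-\infty,+\infty].$$
Infinite answers are reported by a flag. The class $\mathrm{Min}\mathbf R$ consists of the languages of bit strings decided by such machines in polynomial time.

The restriction to quadratic equations loses nothing. By Theorem 2.1, one query gives the infimum of any polynomial or rational function on any set defined by a quantifier-free formula, with coefficients taken from the registers.

The class is closed under complement and under reductions. It contains $\mathrm P^{\exists\mathbf R}$, because a query returns $+\infty$ exactly when its equations have no solution.

We now remove the machine from the picture.

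**Definition 2.4** A *chain of infima* is a list of quadratic systems $Q_j(t_1,\dots,t_j,y_j)$, $j=1,\dots,r$, where the $t_j$ are scalar variables and the $y_j$ are disjoint vectors of variables. Its *values* are defined recursively by
$$A_j=\{t\mid \exists y\ \ Q_j(v_1,\dots,v_{j-1},t,y)=0\},\qquad v_j=\inf A_j .$$
We require each $A_j$ to be a nonempty subset of $[0,1]$.

**Proposition 2.5** *Let $\mathcal L\in\mathrm{Min}\mathbf R$. From a string $\omega$ one can construct in polynomial time a chain of infima whose last value is 1 if $\omega\in\mathcal L$ and 0 otherwise.*

**Proof**
Let the machine for $\mathcal L$ halt on $\omega$ within $T$ steps, and put $r=T+1$. The function
$$\kappa(a)=\tfrac12\Big(1+\frac{a}{1+|a|}\Big)$$
extends to an increasing homeomorphism $[-\infty,+\infty]\to[0,1]$. A real machine can compute $\kappa$ and $\kappa^{-1}$. Given $u\in[0,1]^{j-1}$, it can therefore simulate the run on $\omega$ with the answers $\kappa^{-1}(u_1),\dots,\kappa^{-1}(u_{j-1})$. It stops at the $j$-th query or after $T$ steps.

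For $j<r$, consider the following condition on $(u,t)$: either $t=1$, or the simulation reaches a $j$-th query $(f,g)$ and $t=\kappa(f(x))$ for some $x$ with $g(x)=0$. For $j=r$, the condition is that $t=1$ if the simulation accepts and $t=0$ otherwise.

Theorem 2.1 turns these conditions into quadratic systems $Q_j$. By induction, for $j<r$ the value $v_j$ is $\kappa$ of the true answer to the $j$-th query, or 1 if there is no such query. Hence $v_r$ is the outcome of the run. □

### 2.3 Large parameters

We say that a statement holds *for $1\ll K_1\ll\dots\ll K_k$* if it holds for all sufficiently large $K_1$, all $K_2$ sufficiently large depending on $K_1$, and so on. Finitely many statements that each hold in this sense also hold jointly in this sense.

Order monomials lexicographically, with $K_k$ most significant. For $1\ll K_1\ll\dots\ll K_k$, a nonzero real polynomial has the sign of its leading coefficient. In particular it does not vanish.

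**Lemma 2.6** *There is a polynomial $c$, with positive integer values, such that the following holds. Let $\Psi(K_1,\dots,K_k)$ be a prenex formula with at most two blocks of quantifiers, and let $\ell$ bound both $k$ and the length of $\Psi$. If $\Psi$ holds for $1\ll K_1\ll\dots\ll K_k$, then it holds at*
$$K_i=2^{2^{\,i\,c(\ell)}},\qquad i=1,\dots,k. \tag{1}$$

**Proof**
Take $D$ as in Theorem 2.2. Choose $c$ so that $E=2^{c(\ell)}$ satisfies $2^E>(D+1)^\ell\,2^D$. In particular $E>D$.

At the point (1), the monomial $K_1^{a_1}\cdots K_k^{a_k}$ equals $2^{\sum a_iE^i}$. Let $H$ be one of the nonzero polynomials given by Theorem 2.2. Its exponents are less than $E$, so its leading monomial exceeds each of its other monomials by a factor of at least $2^E$. There are at most $(D+1)^\ell$ monomials. Hence $H$ has at (1) the sign of its leading coefficient.

By hypothesis there is a point at which $\Psi$ holds and all the polynomials $H$ have these same signs. So $\Psi$ holds at (1). □

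The numbers (1) are obtained from 2 by polynomially many squarings. Their reciprocals are obtained in the same way from $1/2$.

## 3 Construction of a single quartic

This section proves the following normal form.

**Theorem 3.1** *Let $\mathcal L\in\mathrm{Min}\mathbf R$. From a string $\omega$ one can construct in polynomial time a coercive least squares quartic $q$ that has exactly one minimizer $x^*$, and for which*
$$|x_1^*-e|<\tfrac14,$$
*where $e=1$ if $\omega\in\mathcal L$ and $e=-1$ otherwise.*

Fix the chain given by Proposition 2.5, so that $e=2v_r-1$. We first merge its stages into one polynomial with large weights. We then make the minimizer unique and the weights explicit. Finally we let the polynomial generate its own weights.

The basic step is the classical selection principle behind Proposition 3.7 of [9].

**Lemma 3.2** *Let $f,g\ge0$ be continuous functions on $\mathbf R^n$ such that $f+g$ is coercive and $f$ has a zero. Let $U$ be an open set containing all minimizers of $g$ on $\{f=0\}$. Then $U$ contains all minimizers of $Mf+g$ when $M$ is large.*

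**Proof**
Let $g_0$ be the minimum of $g$ on $\{f=0\}$. For $M\ge1$, a minimizer $x_M$ satisfies $Mf(x_M)+g(x_M)\le g_0$. So the points $x_M$ are bounded, and every cluster point for $M\to\infty$ has $f=0$ and $g\le g_0$. Every cluster point therefore lies in $U$. □

Let $x\in\mathbf R^n$ collect all the variables $t_j,y_j$ of the chain. Define
$$P(x)=|x|^2+\sum_{j=1}^r\Big(N_j^2\,t_j^2+M_j^2\,|Q_j(t_1,\dots,t_j,y_j)|^2\Big). \tag{2}$$

**Proposition 3.3** *For $1\ll N_r\ll M_r\ll N_{r-1}\ll M_{r-1}\ll\dots\ll N_1\ll M_1$, every minimizer of $P$ satisfies $|t_j-v_j|<1/8$ for all $j$.*

**Proof**
For $u\in\mathbf R^{j-1}$, let
$$P_j(u;\cdot)=\sum_{i\ge j}\big(t_i^2+|y_i|^2+N_i^2t_i^2+M_i^2|Q_i|^2\big),$$
with $u$ substituted for $(t_1,\dots,t_{j-1})$. This is a function of the variables of stages $j,\dots,r$. Let $W_j(u)$ be its minimum, and put $W_{r+1}=0$.

The function $P_j(u;\cdot)$ is at least the squared norm of its argument. For fixed weights, its minimizers therefore stay bounded when $u$ stays bounded. It follows that $W_j$ is continuous. It also follows that, if $u'\to u$, all cluster points of minimizers for $u'$ are minimizers for $u$.

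Write $v_{<j}=(v_1,\dots,v_{j-1})$ and consider the statement

$(H_j)$: every minimizer of $P_j(v_{<j};\cdot)$ has $|t_i-v_i|<1/8$ for all $i\ge j$.

It involves only the weights of stages $j,\dots,r$. The statement $(H_{r+1})$ is empty, and $(H_1)$ is the proposition. Fix weights of stages $j+1,\dots,r$ for which $(H_{j+1})$ holds. It suffices to prove $(H_j)$ for $1\ll N_j\ll M_j$.

By the remark on cluster points, there is $\beta\in(0,1/8)$ such that the conclusion of $(H_{j+1})$ also holds for the minimizers of $P_{j+1}(v_{<j},t;\cdot)$ whenever $|t-v_j|<\beta$. Put
$$\psi(t,y)=t^2+|y|^2+W_{j+1}(v_{<j},t).$$
This function is nonnegative, continuous and coercive. Neither $\psi$ nor $\beta$ depends on $N_j$ or $M_j$.

At a minimizer of $P_j(v_{<j};\cdot)$, the later variables minimize $P_{j+1}(v_{<j},t_j;\cdot)$, and the pair $(t_j,y_j)$ minimizes
$$\psi(t,y)+N_j^2t^2+M_j^2|Q_j(v_{<j},t,y)|^2. \tag{3}$$
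So we need only show that all minimizers of (3) have $|t-v_j|<\beta$.

Let $Z$ be the zero set of $Q_j(v_{<j},\cdot,\cdot)$. On $Z$ we have $t\ge v_j\ge0$. Choose $(t^0,y^0)\in Z$ with $t^0<v_j+\beta/2$. Every minimizer of $\psi+N_j^2t^2$ on $Z$ satisfies
$$t^2\le (t^0)^2+\psi(t^0,y^0)/N_j^2 .$$
For all large $N_j$, these minimizers thus have $v_j\le t<v_j+\beta$. For each such $N_j$, Lemma 3.2 shows that all minimizers of (3) have $|t-v_j|<\beta$ once $M_j$ is large. □

The proof does not assume that the infima $v_j$ are attained, or that they depend continuously on earlier values.

**Proposition 3.4** *One can construct in polynomial time a quadratic system $G(w)$, with coefficients of absolute value at most 2, and a function $h(w)=\sum_{i\in I}w_i^2$ with the following properties.*

*a. $|G|^2$ is coercive, and the Jacobian $DG$ has full row rank on the nonempty set $V=\{G=0\}$.*

*b. $h\ge1$ on $V$, and $h|_V$ has a unique minimizer $w^*$. This minimizer is a nondegenerate critical point of $h|_V$.*

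*c. $|w_1^*-e|<1/4$.*

**Proof**
Fix weights for which the conclusion of Proposition 3.3 holds. Add a variable $\sigma$, write $\xi=(x,\sigma)$, and consider the sphere
$$\Sigma_R=\{\xi\in\mathbf R^{n+1}\mid |\xi|^2=R\sigma\}.$$
For large $R$, a fixed minimizer of $P$ lifts to a point of $\Sigma_R$, with $\sigma\to0$ as $R\to\infty$. So the minimum of $P(x)+\sigma^2$ on $\Sigma_R$ tends to $\min P$. As $P$ is coercive, the $x$-parts of the corresponding minimizers approach the set of minimizers of $P$. Hence, for all large $R$, they satisfy $|t_r-v_r|<1/8$.

Fix such an $R$. For $\varepsilon\in\mathbf R^{n+1}$, put
$$F(\xi)=\big(1,\ \xi-\varepsilon,\ N_1t_1,\ M_1Q_1,\ \dots,\ N_rt_r,\ M_rQ_r\big).$$
Up to an additive constant, $|F|^2$ equals $P+\sigma^2-2\,\varepsilon\cdot\xi$. It has three properties on $\Sigma_R$.

- For small $\varepsilon$, all its minimizers have $|t_r-v_r|<1/8$, by compactness.
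- For almost every $\varepsilon$, all its critical points are nondegenerate. This is the usual consequence of Sard's theorem ([8], Ch. 1, §7).
- For almost every $\varepsilon$, its minimizer is unique. Indeed, $\min_{\Sigma_R}(P+\sigma^2-2\,\varepsilon\cdot\xi)$ is a concave function of $\varepsilon$, so it is differentiable almost everywhere, and each minimizer $\xi$ supplies the supergradient $-2\xi$.

Thus, for almost every $\varepsilon$ in a small ball around 0,
$$\exists\,\xi^*\in\Sigma_R\ \ \exists\,\theta>0\ \ \forall\,\xi\in\Sigma_R:\quad |t_r^*-v_r|<\tfrac18\ \text{ and }\ |F(\xi)|^2\ge|F(\xi^*)|^2+\theta|\xi-\xi^*|^2. \tag{4}$$
The exceptional $\varepsilon$ in this ball form a semi-algebraic set of measure zero, which lies in the zero set of a nonzero polynomial. Putting $\varepsilon_i=1/K_i$, we conclude that (4) holds for
$$1\ll N_r\ll M_r\ll\dots\ll N_1\ll M_1\ll R\ll K_1\ll\dots\ll K_{n+1}.$$

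Quantify the $\varepsilon_i$ existentially, subject to $\varepsilon_iK_i=1$. Then (4) is a formula of polynomial length with two blocks of quantifiers. It contains none of $v_1,\dots,v_{r-1}$, and $v_r$ is 0 or 1. We can therefore bound its length without knowing $v_r$. Lemma 2.6 now gives explicit values of all the parameters for which (4) is true. We use these values from here on.

Write a straight-line program of polynomial length that starts from $\xi$, 1 and $1/2$, and computes $R$, the components of $F$, and $2t_r-1$. The steps that compute $R$ do not use $\xi$. Give each step a new variable and an equation of one of the forms
$$w_i-1=0,\qquad 2w_i-1=0,\qquad w_i-(w_j\pm w_k)=0,\qquad w_i-w_jw_k=0.$$
Add the equation $|\xi|^2-w_R\,\sigma=0$, where $w_R$ is the variable holding $R$. These equations form $G$, and $w$ consists of $\xi$ and the new variables. Let $I$ index the variables holding the components of $F$, and let $w_1$ be the variable holding $2t_r-1$.

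If $|G|$ is bounded, then so is $w_R$. The last equation then bounds $\xi$, and the step equations bound all remaining variables. So $|G|^2$ is coercive.

The step equations are triangular. They have independent differentials and define the graph of a polynomial map of $\xi$. On this graph the last equation is $|\xi|^2-R\sigma=0$, whose differential does not vanish on $\Sigma_R$. This proves (a), and shows that $V$ projects diffeomorphically onto $\Sigma_R$. On $V$ we have $h=|F|^2\ge1$, so (b) and (c) follow from (4). □

We remove the constraints with a quadratic penalty. Put
$$\phi_\eta(w)=|G(w)|^2+\eta^2h(w),\qquad \mu(\eta)=\min_w\phi_\eta(w).$$
Since $|G|^2$ is coercive, $\mu$ is continuous. Also $\mu\ge0$ and $\mu(0)=0$. The local argument in the next proof is the classical one for penalty methods [6].

**Proposition 3.5** *One can compute in polynomial time an integer $c_0\ge1$, bounded by a polynomial in the length of $\omega$, such that the following holds with $K=2^{2^{c_0}}$. For $0<\eta\le1/K$, the function $\phi_\eta$ has a unique minimizer, and it satisfies $|w_1-e|<1/4$. Moreover, $\mu$ is convex on $[0,1/K]$.*

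**Proof**
We first prove the assertions for all large $K$. By Lemma 3.2, the minimizers of $\phi_\eta$ tend to $w^*$ as $\eta\to0$, $\eta\ne0$. At such a minimizer put $\nu=2G(w)/\eta^2$. The first order conditions give
$$\nabla h(w)+DG(w)^T\nu=0,\qquad 2G(w)-\eta^2\nu=0. \tag{5}$$
Since $DG(w^*)$ has full row rank, $\nu$ tends to the Lagrange multiplier $\nu^*$ of $w^*$.

At $(w^*,\nu^*)$ and $\eta=0$, the Jacobian of (5) with respect to $(w,\nu)$ is
$$\begin{pmatrix}\nabla^2(h+\nu^*\cdot G)&DG^T\\ 2\,DG&0\end{pmatrix}.$$
By Proposition 3.4(b), the upper left block is positive definite on $\ker DG$. So the matrix is invertible. By the implicit function theorem, (5) has exactly one solution $(w(\eta),\nu(\eta))$ near $(w^*,\nu^*)$, and it is analytic in $\eta$. This gives uniqueness and the bound on $w_1$.

Furthermore,
$$\mu(\eta)=\eta^2h(w(\eta))+\tfrac14\eta^4|\nu(\eta)|^2$$
is analytic near 0, with $\mu''(0)=2h(w^*)>0$. Hence $\mu$ is convex near 0.

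It remains to make $K$ explicit. The assertion about the minimizer says that for all $\eta\in(0,1/K]$ and all $w,w'$ there is a $z$ such that
$$\phi_\eta(z)<\phi_\eta(w),\quad\text{or}\quad \phi_\eta(z)<\phi_\eta(w'),\quad\text{or}\quad \big(w=w'\text{ and }|w_1-e|<\tfrac14\big).$$
As $\mu$ is continuous, its convexity says that for all $\eta,\eta'\in[0,1/K]$ and all $w,w'$ there is a $z$ such that
$$2\phi_{(\eta+\eta')/2}(z)\le\phi_\eta(w)+\phi_{\eta'}(w').$$
The conjunction is a formula in $K$ of polynomial length with two blocks of quantifiers. Lemma 2.6 gives $c_0$, without requiring knowledge of $e$. □

The one number still too long to write down is $\eta$. It cannot be imposed by exact equations, since no constraints are left. But every value in $(0,1/K]$ will do, so an approximate repeated squaring suffices.

**Proof of Theorem 3.1**
Put $L=c_0+1$, take new variables $s=(s_0,\dots,s_L)$, and define
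$$S(s)=(4s_0-1)^2+\sum_{i=1}^L(s_i-s_{i-1}^2)^2,$$
$$q(w,s)=|G(w)|^2+\sum_{i\in I}(s_Lw_i)^2+S(s).$$
This is a least squares quartic. It is coercive because $|G|^2$ and $S$ are. A point $(w,s)$ minimizes $q$ if and only if $s$ minimizes $S(s)+\mu(s_L)$ and $w$ minimizes $\phi_{s_L}$.

The zero of $S$ is given by $\bar s_i=4^{-2^i}$. Put $\delta=\bar s_L=K^{-4}$. Then $\delta\le1/256$ and $5\delta\le1/K$.

*Location of $s$.* At $(\bar s_0,\dots,\bar s_{L-1},0)$ the function $S+\mu$ has the value $\delta^2$. So at a minimizer each of the squares in $S$ is at most $\delta^2$. The errors $\Delta_i=|s_i-\bar s_i|$ then satisfy
$$\Delta_0\le\delta/4,\qquad \Delta_i\le\delta+\Delta_{i-1}\big(\tfrac12+\Delta_{i-1}\big).$$
By induction, $\Delta_i\le4\delta$ for all $i$. Let $B$ be the box defined by these bounds.

On $B$ we have $s_L\le5\delta$ and $s_{L-1}\ge\sqrt\delta-4\delta>0$. The equation $\partial q/\partial s_L=0$ reads
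$$s_L\,(1+h(w))=s_{L-1}^2 .$$
Hence $0<s_L\le1/K$ at every minimizer.

*Uniqueness of $s$.* For a direction $d=(d_0,\dots,d_L)$,
$$\tfrac12\,d^T\nabla^2S\,d=16d_0^2+\sum_{i=1}^L(d_i-2s_{i-1}d_{i-1})^2-2\sum_{i=1}^L(s_i-s_{i-1}^2)\,d_{i-1}^2 .$$
On $B$ we have $|2s_{i-1}|\le2/3$ and $|s_i-s_{i-1}^2|\le7\delta$. By the triangle inequality, the first two terms together are at least $|d|^2/9$. The last is at most $14\delta|d|^2$ in absolute value, and $14\delta<1/9$. So $S$ is strictly convex on $B$.

By Proposition 3.5, $S+\mu$ is then strictly convex on the convex set $B\cap\{s_L\ge0\}$, which contains all its minimizers. So $s$ is unique. The same proposition shows that $w$ is unique and that $|w_1-e|<1/4$. Renaming $(w,s)$ as $x$, with $x_1=w_1$, gives the theorem. □

## 4 Deciding the existence of a minimum

### 4.1 Case: is the infimum attained?

**Theorem 4.1** *Each of the following problems about integer polynomials on $\mathbf R^n$ is $\mathrm{Min}\mathbf R$-complete.*

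*a. Does $p$ have a minimum?*

*b. Is $\inf p_1<\inf p_2$?*

*c. Does $p$ have exactly one minimizer?*

*d. Is the set of minimizers of $p$ finite?*

*They remain complete for least squares quartics, which in (b), (c) and (d) may be taken coercive. They remain in $\mathrm{Min}\mathbf R$ when $\mathbf R^n$ is replaced by a set given by a quantifier-free formula.*

**Proof**
*Membership.* Problem (b) takes two queries and a comparison. For the others, compute $v=\inf p$. If $v$ is infinite there is no minimizer. Otherwise a second query decides whether $p(x)=v$ has a feasible solution, which answers (a).

A third query computes the infimum of $|x-x'|^2$ over pairs of distinct minimizers. This is $+\infty$ exactly when there is at most one minimizer. It is 0 exactly when there are infinitely many, because an infinite semi-algebraic set contains an arc. This answers (c) and (d).

*Hardness.* Take $q$ and $x^*$ from Theorem 3.1. Then $x_1^*>0$ if $\omega\in\mathcal L$, and $x_1^*<0$ otherwise.

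For (a), put
$$p=q(x)+(x_1-a^2+b^2)^2+(ab)^2+(ay-1)^2 .$$
The three new squares can vanish together exactly when $x_1>0$. Indeed, the last forces $a\ne0$, the second then forces $b=0$, and the first gives $x_1=a^2$. If $x_1<0$, their sum still has infimum 0: take $y=1/a$ and $b=\sqrt{a^2-x_1}$, and let $a\to0$. In both cases $\inf p=\min q$. A minimizer of $p$ must have $x=x^*$ and make the new squares vanish. So one exists exactly when $\omega\in\mathcal L$.

For (b), take the coercive polynomials
$$p_1=q+(x_1-a^2)^2,\qquad p_2=q+(x_1+a^2)^2 .$$
If $x_1^*>0$, then $\min p_1=\min q<\min p_2$. If $x_1^*<0$, then $\min p_2=\min q<\min p_1$.

For (c) and (d), put
$$p=q+(x_1+a_1^2+a_2^2-b)^2+(a_1b)^2+(a_2b)^2 .$$
On a sublevel set, $x$, $b-a_1^2-a_2^2$ and $b^2(a_1^2+a_2^2)$ are bounded. Hence all variables are bounded, and $p$ is coercive.

The new squares vanish at $a_1=a_2=0$, $b=x_1$, so $\min p=\min q$. Their only other zeros have $b=0$ and $a_1^2+a_2^2=-x_1$. The set of minimizers is therefore one point if $x_1^*>0$. It is a point together with a circle if $x_1^*<0$. □

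**Corollary 4.2**

*(i) $\mathrm P^{\mathrm{NP}}\subseteq\mathrm P^{\exists\mathbf R}\subseteq\mathrm{Min}\mathbf R\subseteq\exists\forall\mathbf R\cap\forall\exists\mathbf R$.*

*(ii) From any polynomial $p$ one can construct in polynomial time a least squares quartic that has a minimum if and only if $p$ has none.*

*(iii) Attainment lies in neither $\exists\mathbf R$ nor $\forall\mathbf R$, unless $\exists\mathbf R=\forall\mathbf R$. It is not $\exists\forall\mathbf R$-hard, unless $\exists\forall\mathbf R=\forall\exists\mathbf R$.*

*(iv) For coercive least squares quartics with a unique minimizer, approximating the first coordinate of the minimizer to within $1/2$ is $\mathrm{Min}\mathbf R$-hard.*

**Proof**
Attainment is expressed by $\exists x\,\forall x'\ p(x)\le p(x')$. By Theorem 4.1, $\mathrm{Min}\mathbf R\subseteq\exists\forall\mathbf R$. The class is closed under complement and contains $\mathrm P^{\exists\mathbf R}$, and $\mathrm{NP}\subseteq\exists\mathbf R$. This gives (i) and (ii).

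If attainment lay in $\exists\mathbf R$ or in $\forall\mathbf R$, that class would equal $\mathrm{Min}\mathbf R$ and so be closed under complement. If attainment were $\exists\forall\mathbf R$-hard, the same would hold for $\exists\forall\mathbf R$. This proves (iii). Part (iv) is immediate from Theorem 3.1. □

Lemma 2.6 also turns the perturbation of [9] into a test for attainment that needs no passage to the limit.

**Proposition 4.3** *Let $2m$ be the least even integer larger than $\deg p$. One can compute an integer $c_1$, bounded by a polynomial in the size of $p$, with the following property. Put $K_1=2^{2^{c_1}}$ and $K_2=2^{2^{2c_1}}$. Then $p$ has a minimum if and only if*
$$p+K_2^{-1}\textstyle\sum_i x_i^{2m}$$
*has a minimizer with $|x|^2\le K_1$.*

**Proof**
Let $x_\lambda$ denote a minimizer of $p+\lambda\sum_i x_i^{2m}$. If $p$ has a minimum, the points $x_\lambda$ are bounded ([9], proof of Proposition 3.7). In general $p(x_\lambda)\to\inf p$ as $\lambda\downarrow0$ ([9], Theorem 3.4). So if $p$ has no minimum, they leave every bounded set.

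Regard the stated condition as a formula in $K_1,K_2$ with two blocks of quantifiers. For $1\ll K_1\ll K_2$ it holds in the first case, and its negation holds in the second. Apply Lemma 2.6 with a common bound on the lengths of the formula and its negation. □

### 4.2 Case: is the infimum finite?

For comparison we record the other half of the question in [9]. It needs only standard arguments.

**Proposition 4.4** *Deciding whether a polynomial is bounded below is $\forall\mathbf R$-complete, already in degree four.*

**Proof**
Apply Lemma 2.6 to the formula $\forall x\ p(x)\ge-K$ and to its negation. It shows that $p$ is bounded below exactly when the formula holds for one explicit $K$. Defining $K$ by squaring equations gives a universal sentence of polynomial length.

For hardness, start from the $\exists\mathbf R$-complete problem of solving a quadratic system $Q(y)=0$. By Lemma 2.6, a solvable system has a solution with $|y|^2\le K$, for an explicit $K$. Append squaring equations for a variable $w_K$ holding $K$, and the equation $|y|^2+\sigma^2=w_K$. The new system $G$ is solvable exactly when $Q$ is, and $|G|^2$ is coercive. Put
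$$p(X,\rho)=\rho^4\,|G(X/\rho)|^2-\rho^2,$$
which is a polynomial of degree four.

If $G(w)=0$, then $p(\rho w,\rho)=-\rho^2$ is unbounded below. If $G$ has no zero, then $|G|^2\ge\gamma$ for some $\gamma>0$. In that case $p\ge\gamma\rho^4-\rho^2$ is bounded below. □

## 5 Example

A chain of two stages shows why the weights in (2) are nested as they are. Take
$$Q_1=(t_1a-1,\ \ a-1-b^2),\qquad Q_2=(t_1t_2,\ \ t_1y+t_2-1).$$
The first system says that $t_1=1/(1+b^2)$. So $v_1=0$, and this infimum is not attained. The second system is a test for zero: it forces $t_2=1$ if $t_1=0$, and $t_2=0$ otherwise. Hence $v_2=1$.

Every common solution of $Q_1=Q_2=0$ has $t_1>0$ and therefore $t_2=0$. Optimizing over the common solutions gives the wrong answer, whatever the objective.

In (2) the second stage is enforced only loosely. At $t_1=0$ its contribution is
$$(1+N_2^2)\,t_2^2+y^2+M_2^2(t_2-1)^2 .$$
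The minimizer is $y=0$, $t_2=M_2^2/(1+N_2^2+M_2^2)$, and $t_2$ is close to 1 when $N_2\ll M_2$. With these weights fixed, the same remains true for small $t_1>0$, because the exact solution $t_2=0$, $y=1/t_1$ costs $1/t_1^2$.

The much larger weights $N_1\ll M_1$ then bring $t_1$ so close to 0 that the second stage treats it as 0. Thus the perturbation $|x|^2$ serves two purposes: it produces a minimizer, and it suppresses solutions that exist only because an earlier value is slightly wrong.

## 6 Conclusions

Under polynomial-time reductions, deciding whether a quartic has a minimum is as hard as every decision that can be reached by polynomially many exact minimizations, and no harder. The same holds for comparing two infima and for deciding whether the minimizer is unique. In particular, any such adaptive computation can be replaced by two independent minimizations with small integer coefficients, followed by one comparison.

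These are completeness results. They give no unconditional lower bound on running time, and the reductions increase the number of variables polynomially.

We have not determined whether $\mathrm{Min}\mathbf R=\mathrm P^{\exists\mathbf R}$. In the discrete setting the corresponding equality follows from binary search. By Theorem 4.1, it holds over the reals exactly when the minima of two coercive quartics can be compared in polynomial time with an oracle for real solvability.
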